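\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[inline]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[a4paper,margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Real}{Re}

\title{Nearly Optimal Dimensionality Reduction\\ for Bounded Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many agents a DeGroot model needs in order to reproduce the opinions of a large or continuous social network.
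The network is any row-stochastic DiKernel bounded by $M$, with no assumption of symmetry, regularity or mixing.
We show that a DeGroot model with $O(M\log^3(M/\varepsilon))$ representatives predicts the opinion of every agent within $\varepsilon$, for all initial opinions and at all dates after a lag of $O(\log^2(M/\varepsilon))$ periods.
Some networks require $\lfloor M\rfloor$ representatives, and some require a number of disjoint groups that is exponential in $M$.
In particular, $n$ agents whose weights are all at most $1/d$ reduce to $n/d$ representatives, up to logarithmic factors.
If predictions are required from the second date on, the worst-case size is $(M/\varepsilon)^2$ up to logarithmic factors, for large $M$ and small $\varepsilon$.
Finally, when two lobbies act once and care about average opinions, a single reduction of nearly linear size preserves approximate equilibria for all discount factors.
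\end{abstract}
\noindent\textbf{JEL:} D85 $\cdot$ C72

\section{Introduction}

In the model of \citet{degroot}, each agent repeatedly replaces her opinion with a weighted average of the opinions of others.
The model has one state variable per person, so applications to large societies work with a few representative agents instead.
This raises a basic question: how many representatives does a society need?

\citet{cv} provide a framework in which to ask it.
They describe a society by a bounded row-stochastic kernel on $[0,1]^2$, called a DiKernel, so that networks of all sizes belong to one space.
They reduce the dimension by averaging the DiKernel over groups of agents, and they use this reduction to approximate the equilibria of a game between two lobbies.
Their error bound grows linearly with the date.
Their number of groups depends on Lipschitz constants of the DiKernel, and it diverges as the lobbies become patient.

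Long horizons are difficult for a substantive reason.
Two communities that give each other a weight $\eta$ need about $1/\eta$ periods to agree, and $\eta$ may be smaller than any approximation error fixed in advance.
In a directed network, the link may also pass through a long chain of small groups, and opinions may cycle.
A reduced model has to reproduce these effects on every time scale, while its own weights remain non-negative.

In this paper we determine the number of representatives up to logarithmic factors.
A representative starts from an average of the initial opinions and then listens only to other representatives, according to an ordinary DeGroot matrix.
The opinion of each agent is predicted by a fixed average of the representatives' opinions, taken with a fixed lag.
Our only assumption is the one contained in the definition of a DiKernel: it is bounded by some $M$.

Our first and main result is that $O(M\log^3(M/\varepsilon))$ representatives and a lag of $O(\log^2(M/\varepsilon))$ periods suffice for accuracy $\varepsilon$ (Theorem~\ref{thm:main}).
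The guarantee holds for every agent, every initial opinion and every date after the lag.
The size is optimal up to the logarithms.
Because it is nearly linear in $M$, the result is informative for sparse networks, which the theory of dense graph limits does not describe.
If each of $n$ agents gives weight at most $1/d$ to any one person, herself included, the dimension falls by a factor of order at least $d/\log^3(n/\varepsilon)$.

Our second result gives the cost of predicting the first periods as well.
With a lag of two periods, the shortest that is always feasible, the worst-case number of representatives is $(M/\varepsilon)^2$ up to logarithmic factors, for $M\ge12$ and $\varepsilon\le1/200$ (Theorem~\ref{thm:short}).
The first few periods are thus much more expensive to reproduce than the whole infinite future.

Our third result concerns the one-shot Lobby Game.
When lobbies care about weighted average opinions, no lag is needed.
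One model of nearly linear size then preserves approximate equilibria for all budgets, competition operators and discount factors (Theorem~\ref{thm:lobby}).

Section~\ref{sec:reduction} defines reductions and states the first two results, together with the two properties of DiKernels behind them.
Section~\ref{sec:lobby} treats lobby competition, and Section~\ref{sec:conclusion} discusses limitations.
The proofs are collected in the appendix.

\subsection{Related Literature}

The closest economic work is \citet{cv}, from which we take the model and the problem.
Earlier, \citet{gj} showed that the speed of learning in large multi-type random networks is governed by a network of types.
There the types are part of the model, whereas our networks have no given structure.
The weak regularity lemma of \citet{fk} removes the need for smoothness when one averages over groups.
It controls one step of the dynamics, and it needs exponentially many groups \citep{cf}.

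Our reductions are non-negative instances of the state space reductions studied by \citet{ms}, who bound the error through the defect made at each step.
Perturbation bounds that are uniform in time usually depend on a mixing rate \citep{rs}.
An important exception, and the result closest to Theorem~\ref{thm:main}, is due to \citet{fl}.
They compress a reversible continuous-time chain into a smaller Markov chain without assuming a spectral gap.
Their error at time $t$ is bounded in terms of a Nystr\"om approximation error divided by $t$.
We allow directed and periodic chains, control every starting state, and obtain a size and a lag that are logarithmic in $1/\varepsilon$.
\citet{me} reduce dynamics on symmetric graphons by spectral truncation.
Such a reduced system is in general not a DeGroot model, and the theory of positive realization shows that non-negativity can be very costly in dimension \citep{bf}.

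The proofs use several known ideas.
Minorization by products of functions goes back to Doeblin and to \citet{jj}, and regeneration to \citet{an} and \citet{nummelin}.
Our quantitative version uses a telescoping sum of mutual informations, in the spirit of \citet{rt} and \citet{eldan}.
Lemma~\ref{lem:resolvent} is an analogue for resolvents of the eigenvalue bounds of \citet{dd}, and the proof of Lemma~\ref{lem:convolution} follows an argument of \citet{lt}.
Lemma~\ref{lem:panel} adapts the margin argument of \citet{sfbl}.
The lower bound in Theorem~\ref{thm:short} combines a rectangle argument in the style of \citet{razborov} with the known fact that random signs are far from every small subspace \citep[see][]{malykhin}.

\subsection{Notation}
\begin{enumerate*}[label=(\roman*)]
\item In the main text, hats mark vectors and matrices.
\item $[n]=\{1,\dots,n\}$, and $\Delta(n)$ is the set of probability vectors on $[n]$.
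\item $\lambda$ is the Lebesgue measure, and all sets and functions are Borel.
\item Logarithms are natural.
\item $C$ and $c$ are positive absolute constants that may change from line to line.
\end{enumerate*}

\section{Reduction of Continuous Social Dynamics}\label{sec:reduction}

We first define reductions and give two examples that limit what they can achieve. We then state the structural results and the two reduction theorems.

\subsection{Model}

Agents are indexed by $x\in[0,1]$, and $W(x,y)$ is the density of the weight that $x$ gives to $y$. The following assumption is in force throughout.

\begin{assumption}[Bounded DiKernel]\label{ass:bounded}
For some $M\ge2$, the function $W:[0,1]^2\to[0,M]$ satisfies $\int_0^1W(x,y)\dd y=1$ for every $x$.
\end{assumption}

Each agent therefore spreads her attention over at least a fraction $1/M$ of society.
From an initial function of opinions $f_0:[0,1]\to[-1,1]$, opinions evolve according to
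\[
f_t(x)=(\operatorname{T}(W)f_{t-1})(x)=\int_0^1W(x,y)f_{t-1}(y)\dd y .
\]
For $t\ge1$, we write $W^t$ for the kernel of $\operatorname{T}^t(W)$. It also satisfies Assumption~\ref{ass:bounded}, with the same $M$.

\begin{definition}[Reduction]\label{def:reduction}
A \emph{reduction} of size $K$ and lag $\tau$ consists of a $K\times K$ row-stochastic matrix $\widehat Q$, probability measures $\beta_1,\dots,\beta_K$ on $[0,1]$, and a map $\hat a:[0,1]\to\Delta(K)$.
Given $f_0$, the opinions of the representatives are
\[
\hat g_0(v)=\int f_0\dd\beta_v\quad(v\in[K]),\qquad \hat g_t=\widehat Q\,\hat g_{t-1}.
\]
The reduction is \emph{$\varepsilon$-accurate} for $W$ if
\[
|f_t(x)-\hat a(x)\cdot\hat g_{t-\tau}|\le\varepsilon\qquad\text{for all $f_0$, all $x\in[0,1]$ and all $t\ge\tau$.}
\]
\end{definition}

One can think of $\beta_v$ as the constituency of representative $v$, and of $\hat a(x)$ as the attention that agent $x$ pays to the representatives.
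The discretization of \citet{cv} is a reduction with lag one in which the constituencies are disjoint groups and $\hat a$ is constant on each group.

\begin{example}[At least $\lfloor M\rfloor$ representatives]\label{ex:isolated}
Divide society into $m=\lfloor M\rfloor$ equal communities, and let each agent listen uniformly to her own community.
Choose one agent in each community, and consider initial opinions that are constant on communities.
At any date, the map from initial opinions to the opinions of the chosen agents is the $m\times m$ identity.
For $\varepsilon<1$, an $\varepsilon$-accurate prediction of this map is invertible, and it has rank at most $K$.
Hence $K\ge\lfloor M\rfloor$, whatever the lag.
\end{example}

\begin{example}[Exponentially many groups]\label{ex:groups}
Let $m=\lfloor M/2\rfloor\ge2$, and divide $[0,1/2)$ into $m$ equal isolated communities as above.
Each agent $x\ge1/2$ listens uniformly within these communities, with total weights $\hat p(x)$, where $\hat p$ maps $[1/2,1]$ onto $\Delta=\Delta(m)$.
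At every date $t\ge1$, her opinion is the $\hat p(x)$-average of the initial community means.
If two such agents receive the same $\varepsilon$-accurate prediction for all $f_0$, then $\|\hat p(x)-\hat p(x')\|_1\le2\varepsilon$, that is, $\hat p(x)-\hat p(x')\in\varepsilon(\Delta-\Delta)$.
The volume of $\Delta-\Delta$ is at most $4^{m-1}$ times that of $\Delta$ \citep{rogers}.
Predictions that are constant on groups therefore require at least $(1/4\varepsilon)^{m-1}$ groups, even at a single date.
\end{example}

\subsection{Two properties of all bounded DiKernels}\label{sec:properties}

\citet{cv} obtain consensus from the condition $W\ge\gamma>0$, under which all agents share one source of opinions.
Our first proposition shows that a version with several sources always holds, after logarithmically many periods.

\begin{proposition}[Common sources]\label{prop:sources}
There exist an integer $2\le s\le C\log M$, probability densities $h_1,\dots,h_k$ with $k\le CM\log M$, and a map $(p_1,\dots,p_k):[0,1]\to\Delta(k)$ such that
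\[
W^s(x,y)\ \ge\ \frac1{64}\sum_{j=1}^kp_j(x)h_j(y)\qquad\text{for all }x,y\in[0,1].
\]
\end{proposition}

Every $s$ periods, a fixed share of all influence passes through one of the $k$ sources.
Influence can thus be classified by the last source it passed through and by the time elapsed since.
This gives an exact model with infinitely many representatives, in which long elapsed times have exponentially small weight.
We cannot simply discard them, because they may carry the only link between two communities.
The second proposition says that they can be redirected to the sources.

\begin{proposition}[Replacement]\label{prop:replacement}
Let $h_1,\dots,h_k$ be as in Proposition~\ref{prop:sources}.
For every probability measure $\sigma$ on $[0,1]$, there is a convex combination $\tilde\sigma$ of the measures $h_j\dd\lambda$ such that
\[
\left|\sum_{t=0}^\infty\delta^{t+1}\left(\int f_t\dd\sigma-\int f_t\dd\tilde\sigma\right)\right|\le CM^{14}
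\]
for all $f_0$ and all complex $\delta$ with $|\delta|<1$.
\end{proposition}

The sum is not multiplied by $1-|\delta|$, so the cumulative effect of the replacement stays bounded however long the horizon.
Complex discount factors are needed to detect cycles of opinion.
The exponent $14$ is unimportant, since only the logarithm of the bound enters the size of the reduction.

\subsection{Reduction to nearly linear size}

\begin{theorem}[Nearly linear reduction]\label{thm:main}
Let $W$ satisfy Assumption~\ref{ass:bounded} and let $0<\varepsilon\le1/2$.
Then $W$ has an $\varepsilon$-accurate reduction with
\[
K\le CM(\log M)^2\log(M/\varepsilon)\qquad\text{and}\qquad\tau\le C\log M\,\log(M/\varepsilon).
\]
Moreover, given two probability densities $\psi_1,\psi_2$, the reduction can be chosen to contain representatives $v_1,v_2$ such that, for all $f_0$,
\[
\left|\int_0^1f_t(x)\psi_i(x)\dd x-\hat g_t(v_i)\right|\le\varepsilon\qquad\text{for all }t\ge0\text{ and }i=1,2 .
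\]
\end{theorem}

By Example~\ref{ex:isolated}, the size cannot be improved except in the logarithmic factors.
The lag is unrelated to the time needed for consensus, which can be arbitrarily long or infinite.

Accuracy is required agent by agent, so it does not depend on how a finite network is embedded in $[0,1]$.
Choosing the embedding well gives a statement about every DeGroot matrix.

\begin{corollary}[Finite networks]\label{cor:finite}
Let $\widehat W=[w_{ij}]$ be any $n\times n$ row-stochastic matrix, let $M=1+\sum_j\max_iw_{ij}$, and let $0<\varepsilon\le1/2$.
There are $K$ and $\tau$ bounded as in Theorem~\ref{thm:main}, and row-stochastic matrices $\widehat A$, $\widehat Q$, $\widehat B$ of dimensions $n\times K$, $K\times K$, $K\times n$, such that
\[
\max_{i\in[n]}\sum_{j\in[n]}\left|\bigl(\widehat W^t-\widehat A\,\widehat Q^{\,t-\tau}\widehat B\bigr)_{ij}\right|\le\varepsilon\qquad\text{for all }t\ge\tau .
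\]
\end{corollary}

If all weights are at most $1/d$, then $M\le1+n/d$.
If $r$ prominent agents may receive arbitrary weights, then $M\le1+r+n/d$.

\subsection{Reduction from the second date on}

\begin{remark}
A lag of one period is not always feasible.
Let $W(x,y)=1+r_i(y)$ for $x\in(2^{-i},2^{1-i}]$, where $r_i$ is the $i$-th Rademacher function, and let $W(0,y)=1$.
This DiKernel has infinitely many rows at mutual $L^1$ distance $1$.
The convex hull of finitely many measures is compact, so it cannot approximate all these rows within $\varepsilon<1/2$.
\end{remark}

\begin{theorem}[Reduction with lag two]\label{thm:short}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $0<\varepsilon\le1/2$, every $W$ satisfying Assumption~\ref{ass:bounded} has an $\varepsilon$-accurate reduction with lag $2$ and size $K\le C(M/\varepsilon)^2\log^3(M/\varepsilon)$.
\item For $M\ge12$ and $0<\varepsilon\le1/200$, there is a $W$ satisfying Assumption~\ref{ass:bounded} for which every $\varepsilon$-accurate reduction with lag $2$ has size $K\ge c\,(M/\varepsilon)^2/\log M$.
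\end{enumerate}
\end{theorem}

Waiting for a polylogarithmic number of periods thus lowers the dependence on $M$ from quadratic to linear, up to logarithms. It lowers the dependence on $1/\varepsilon$ from quadratic to logarithmic.

\section{Strategic Influence over Reduced Networks}\label{sec:lobby}

We now turn to the Lobby Game of \citet{cv}.
Lobbies $i=1,2$ simultaneously choose $s_i\in S_i$.
A competition operator turns the agents' prior opinions into $f_0=\Gamma(s_1,s_2)$, a function with values in $[-1,1]$.
Opinions then evolve under $W$, and Lobby $i$ receives
\[
U_i(s_1,s_2)=(1-\delta)\sum_{t\ge1}\delta^tu_i(f_t),\qquad\delta\in(0,1).
\]
We place no further condition on $\Gamma$ or on the sets $S_i$, which incorporate the budgets.
A profile is an $\eta$-Nash Equilibrium if no lobby gains more than $\eta$ by deviating.

\begin{definition}[Reduced game]
Utilities are \emph{linear} if $u_1(f)=\int f\psi_1$ and $u_2(f)=-\int f\psi_2$ for probability densities $\psi_1,\psi_2$.
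In this case, the \emph{reduced game} uses the reduction of Theorem~\ref{thm:main} and replaces the stage utilities by $\hat g_t(v_1)$ and $-\hat g_t(v_2)$.
For general utilities and any given reduction, the reduced game replaces $f_t$ by $\hat a(\cdot)\cdot\hat g_{t-\tau}$ when $t\ge\tau$, and by $0$ when $t<\tau$.
The strategy sets are unchanged.
\end{definition}

\begin{theorem}[Equilibria]\label{thm:lobby}
Let $W$ satisfy Assumption~\ref{ass:bounded}, and let $0<\varepsilon\le1/2$ and $\eta\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose utilities are linear. For all $\Gamma$, $S_1$, $S_2$ and $\delta$, every $\eta$-Nash Equilibrium of the Lobby Game is an $(\eta+2\varepsilon)$-Nash Equilibrium of the reduced game, and conversely. The reduction depends only on $W$, $\psi_1$, $\psi_2$ and $\varepsilon$.
\item Suppose utilities are $\alpha$-Lipschitz for the $L^1$ norm or the supremum norm. For any $\varepsilon$-accurate reduction with lag $\tau$, the same correspondence of equilibria holds with $2\alpha(\varepsilon+(1-\delta)\tau)$ in place of $2\varepsilon$.
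\end{enumerate}
\end{theorem}

In the discretization of \citet{cv}, more patient lobbies call for finer partitions.
Here patience has no cost in part (i), and it improves the bound in part (ii).

\section{Concluding Remarks}\label{sec:conclusion}

The bound $M$ in the definition of a DiKernel turns out to measure the worst-case dimension of the opinion dynamics.
Up to logarithmic factors, $M$ representatives are sufficient, and sometimes necessary, to follow every agent forever after a short lag.
To follow every agent from the second date on, the corresponding number is $(M/\varepsilon)^2$.

The results have three limitations.
We do not determine the exact powers of the logarithms, and our absolute constants are large.
We prove that reductions exist, but we do not study the cost of computing them.
Finally, we reduce the state of the dynamics and leave the lobbies' strategy sets intact. Lobbies that intervene repeatedly are not covered.

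\appendix

\section{Supplementary Material for Section~\ref{sec:reduction}}

We drop the hats and write $P=\operatorname{T}(W)$.
This operator acts on bounded complex functions, and $\|\cdot\|$ denotes the supremum norm or the associated operator norm.
For a signed measure $\mu$, we write $\mu(f)=\int f\dd\mu$ and $(\mu P)(f)=\mu(Pf)$.
Let $(X_t)$ be the Markov chain with transition density $W$, and let $P^t(x,\cdot)$ be the law of $X_t$ given $X_0=x$.

Call a set $A$ \emph{large} if $P^t(x,A)\ge1/2$ for some $x$ and some $t\ge1$.
Since $W^t\le M$, a large set has $\lambda(A)\ge1/(2M)$. Consequently,
\begin{equation}\label{eq:pigeon}
\text{among more than $2M$ large sets, two intersect.}
\end{equation}

\subsection{Common sources}

The idea is to find a date at which one step of the chain changes little of what is known about its origin and its destination. By \eqref{eq:pigeon}, this knowledge then takes approximately at most $2M$ values.

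\begin{proof}[Proof of Proposition~\ref{prop:sources}]
Let $n=2+\lceil2^{15}\log M\rceil$. Fix a set $S$ with $\lambda(S)>0$, and let $X_0$ be uniform on $S$.

\emph{Step 1: a date with little change.}
For $1\le u<n$, the density of $X_u$ is $\mu_u(z)=\lambda(S)^{-1}\int_SW^u(x,z)\dd x$.
The densities of $X_0$ and of $X_n$ given $X_u=z$ are
\[
\pi_u(z,x)=\frac{\mathbf 1_S(x)W^u(x,z)}{\lambda(S)\mu_u(z)},\qquad\phi_u(z,y)=W^{n-u}(z,y).
\]
When $\mu_u(z)=0$, let $\pi_u(z,\cdot)$ be uniform on $S$. For all $x\in S$ and all $y$,
\begin{equation}\label{eq:middle}
W^n(x,y)\ge\lambda(S)\int\pi_u(z,x)\phi_u(z,y)\mu_u(z)\dd z .
\end{equation}
By the Markov property and the chain rule for mutual information, for $1\le u\le n-2$,
\begin{align*}
\E\KL\bigl(\pi_u(X_u,\cdot)\,\big\|\,\pi_{u+1}(X_{u+1},\cdot)\bigr)&=I(X_0;X_u)-I(X_0;X_{u+1}),\\
\E\KL\bigl(\phi_{u+1}(X_{u+1},\cdot)\,\big\|\,\phi_u(X_u,\cdot)\bigr)&=I(X_{u+1};X_n)-I(X_u;X_n).
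\end{align*}
Both $I(X_0;X_1)$ and $I(X_{n-1};X_n)$ are at most $\sup_x\KL(W(x,\cdot)\|\lambda)\le\log M$.
The sums over $u$ telescope, so for some $u$ the two displayed quantities add up to at most $2\log M/(n-2)$.

Write $\Phi_u(z)=(\pi_u(z,\cdot),\phi_u(z,\cdot))$, and let $d$ be the sum of the $L^1$ distances in the two coordinates.
Pinsker's inequality $\|\mu-\nu\|_1^2\le2\KL(\mu\|\nu)$ gives
\[
\E\,d\bigl(\Phi_u(X_u),\Phi_{u+1}(X_{u+1})\bigr)\le\sqrt{8\log M/(n-2)}\le1/64 .
\]

\emph{Step 2: clustering.}
Call $z$ \emph{good} if $\int W(z,z')\,d(\Phi_u(z),\Phi_{u+1}(z'))\dd z'\le1/32$.
Then $X_u$ is good with probability at least $1/2$.
For good $z$, the set $A_z=\{z':d(\Phi_u(z),\Phi_{u+1}(z'))\le1/16\}$ is large.
Choose a maximal family of good points $z_j$ whose sets $A_{z_j}$ are disjoint. By \eqref{eq:pigeon}, it has at most $2M$ members.
By maximality, the good points can be partitioned into sets $Z_j$ with $d(\Phi_u(z),\Phi_u(z_j))\le1/8$ on $Z_j$.
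Let $m_j=\int_{Z_j}\mu_u$, and discard the sets with $m_j=0$. Then $\sum_jm_j\ge1/2$.

\emph{Step 3: a pointwise inequality.}
Let $\E_j$ denote the average over $z\in Z_j$ with density $\mu_u/m_j$. Define
\begin{align*}
a_j(x)&=\bigl(\pi_u(z_j,x)-4\,\E_j|\pi_u(z,x)-\pi_u(z_j,x)|\bigr)_+,\\
b_j(y)&=\bigl(\phi_u(z_j,y)-4\,\E_j|\phi_u(z,y)-\phi_u(z_j,y)|\bigr)_+ .
\end{align*}
Both functions have integral at least $1-4/8=1/2$, and $a_j$ vanishes outside $S$.
Fix $x$ and $y$. By Markov's inequality, each of the events $\pi_u(z,x)\ge a_j(x)$ and $\phi_u(z,y)\ge b_j(y)$ has probability at least $3/4$ under $\E_j$.
They hold together with probability at least $1/2$, so \eqref{eq:middle} gives
\begin{equation}\label{eq:partial}
W^n(x,y)\ge\frac{\lambda(S)}2\sum_jm_ja_j(x)b_j(y)\qquad(x\in S,\ y\in[0,1]).
\end{equation}
The integral in $y$ of the right-hand side is at most $1$, and its average over $x\in S$ is at least $1/16$.
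It is therefore at least $1/32$ on a subset of $S$ of measure at least $\lambda(S)/32$.

\emph{Step 4: covering all agents.}
Start from $S=[0,1]$, remove the subset just found, and repeat with the remaining set.
After at most $\lceil32\log(2M)\rceil$ rounds, the remaining set $S^*$ has measure at most $1/(2M)$.
Let $h_1,\dots,h_k$ be the normalized functions $b_j$ from all rounds, so that $k\le CM\log M$.
By \eqref{eq:partial}, there are functions $q_j\ge0$ with $W^n(x,y)\ge\sum_jq_j(x)h_j(y)$ everywhere and $\sum_jq_j\ge1/32$ outside $S^*$.
Put $s=n+1$. Then $W^s(x,y)\ge\sum_j(Pq_j)(x)h_j(y)$.
Since $P(x,S^*)\le1/2$, we have $\sum_jPq_j\ge1/64$ everywhere.
Take $p_j=Pq_j/\sum_iPq_i$.
\end{proof}

\subsection{Replacement}

Let $\Omega_N$ be the set of roots of unity of order at most $N$.
It has at most $N^2$ elements, and it is closed under powers and conjugation.
We will use the inequality $|1-e^{2\pi i\theta}|\ge4\dist(\theta,\mathbb Z)$. It shows that distinct elements of $\Omega_N$ are at distance at least $4/N^2$.

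The first lemma says that persistent oscillations have frequencies close to $\Omega_N$.

\begin{lemma}\label{lem:resolvent}
For every integer $N>2M$ and every complex $z$ with $|z|>1$,
\[
\|(z-P)^{-1}\|\le\frac{102N^2}{\dist(z,\Omega_N)} .
\]
\end{lemma}
\begin{proof}
The inverse exists because $\|P\|=1$.
Let $\|\varphi\|=1$ and $\eta=\|(z-P)\varphi\|$. We must show that $\dist(z,\Omega_N)\le102N^2\eta$.

We have $0<|z|-1\le\eta$. With $\omega=z/|z|=e^{2\pi i\theta}$, it follows that $\|P\varphi-\omega\varphi\|\le2\eta$, and hence $\|P^t\varphi-\omega^t\varphi\|\le2t\eta$.
After multiplying $\varphi$ by a number of modulus one, there is an $x$ at which $\varphi(x)$ is real and at least $1-2\eta$.
Start the chain at $x$. For $t\ge1$,
\[
\E|\varphi(X_t)-\omega^t|^2\le2-2\Real\bigl(\bar\omega^tP^t\varphi(x)\bigr)\le8t\eta .
\]
Hence the set $A_t=\{|\varphi-\omega^t|\le4\sqrt{t\eta}\}$ is large.

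By Dirichlet's approximation theorem, there is $q\in[N]$ with $b=\dist(q\theta,\mathbb Z)\le1/N$. Then $\dist(\omega,\Omega_N)\le2\pi b/q$.
We claim that $b/q\le16N^2\eta$. We may assume $b>0$.
Let $m=\lfloor1/(Nb)\rfloor$, so that $1/(2N)\le mb\le1/N$.
The dates $t_j=jmq$, $j\in[N]$, are at most $q/b$, and the points $\omega^{t_j}$ are at mutual distance at least $2/N$.
By \eqref{eq:pigeon}, two of the sets $A_{t_j}$ intersect. Thus $2/N\le8\sqrt{\eta q/b}$, which is the claim.
Finally, $\dist(z,\Omega_N)\le\eta+32\pi N^2\eta\le102N^2\eta$.
\end{proof}

The next lemma concerns superpositions of nearly periodic opinions, of arbitrary amplitude.
Their common period can be exponential in $N$, and the point is to obtain a polynomial bound nonetheless.
Fix an integer $N>2M$ and define the convex set
\[
\mathcal G=\Bigl\{\Real\sum_{\zeta\in\Omega_N}g_\zeta\ :\ g_\zeta\text{ bounded},\ \sum_{\zeta\in\Omega_N}\|Pg_\zeta-\zeta g_\zeta\|\le1\Bigr\}.
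\]

\begin{lemma}\label{lem:sup}
For all $g\in\mathcal G$ and $t\ge0$, we have $\sup g\le\sup P^tg+t+1300N^{12}$.
\end{lemma}
\begin{proof}
For $n\in\mathbb Z$, let $V_n=\Real\sum_\zeta\zeta^ng_\zeta$. Let $F=\sup_{n,x}V_n(x)$ and $u_n=F-V_n\ge0$.
Since $\|V_{n+1}-PV_n\|\le1$,
\begin{equation}\label{eq:pseudo}
\|u_{n+a}-P^au_n\|\le a\qquad(n\in\mathbb Z,\ a\ge0).
\end{equation}
We will prove that
\begin{equation}\label{eq:claim}
\inf u_n\le1300N^{12}\qquad\text{for every }n\in\mathbb Z .
\end{equation}
This suffices, because $\sup P^tg\ge\sup V_t-t=F-\inf u_t-t$ and $F\ge\sup g$.
Statement \eqref{eq:claim} is invariant under shifts of $n$, so we may assume that $u_0(x_0)\le1$ for some $x_0$.

\emph{Step 1: an agent who is often nearly extreme.}
Put $T=80N^{10}$ and $\mathcal I=\{-T,\dots,-1\}$, and define
\[
\varphi_n=\Bigl(1-\frac{u_n}{8T}\Bigr)_+\in[0,1],\qquad\Psi(y)=\sum_{n\in\mathcal I}\varphi_n(y)^2 .
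\]
For $1\le n\le T$, inequality \eqref{eq:pseudo} gives $P^nu_{-n}(x_0)\le2T$.
So the set $\{u_{-n}\le4T\}=\{\varphi_{-n}\ge1/2\}$ is large, and it has measure at least $1/N$.
Hence $\int\Psi\ge T/(4N)=20N^9$.
Fix $y$ with $\Psi(y)\ge\sup\Psi-1\ge20N^9-1$.

\emph{Step 2: the sequence $\varphi_n(y)$ has a short approximate period.}
Let $a\in[N]$, and let $Y$ have law $P^a(y,\cdot)$.
By Jensen's inequality and \eqref{eq:pseudo}, $\E\varphi_{n-a}(Y)\ge\varphi_n(y)-a/(8T)$.
Also, $\sum_{n\in\mathcal I}\varphi_{n-a}(Y)^2\le\sup\Psi+a$. Expanding the square,
\[
\E\sum_{n\in\mathcal I}\bigl(\varphi_{n-a}(Y)-\varphi_n(y)\bigr)^2\le(\sup\Psi+a)-\Psi(y)+\frac a4\le2N .
\]
Thus the $N$ sets $A_a=\{y':\sum_{n\in\mathcal I}(\varphi_{n-a}(y')-\varphi_n(y))^2\le4N\}$ are large.
By \eqref{eq:pigeon}, some $y'$ lies in $A_a\cap A_{a+q}$ with $1\le q<N$.
Comparing both $\varphi_n(y)$ and $\varphi_{n+q}(y)$ with $\varphi_{n-a}(y')$ gives
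\begin{equation}\label{eq:period}
\sum_{n:\ n,\,n+q\in\mathcal I}\bigl(\varphi_{n+q}(y)-\varphi_n(y)\bigr)^2\le16N .
\end{equation}

\emph{Step 3: a long progression.}
Let $J=N^4$. Partition $\mathcal I$ into arithmetic progressions of step $q$ and length $J$, and fewer than $qJ$ remaining points.
Suppose that $\varphi_n(y)$ vanishes somewhere on a given progression.
By Cauchy--Schwarz, its sum of squares on that progression is then at most $J^2$ times the sum of its squared increments there.
If this happened on every progression, \eqref{eq:period} would give $\Psi(y)\le16NJ^2+NJ\le17N^9$, a contradiction.
So there is $n_0$ such that $w_j=u_{n_0+jq}(y)$ satisfies $0\le w_j<8T$ for $0\le j<J$.

\emph{Step 4: extrapolation.}
For all $j\in\mathbb Z$, we have $w_j=\sum_{\xi\in\Omega_N}\alpha_\xi\xi^j$ with fixed coefficients $\alpha_\xi$.
For distinct $\xi,\xi'\in\Omega_N$,
\[
\Bigl|\frac1J\sum_{j=0}^{J-1}(\xi'\bar\xi)^j\Bigr|\le\frac2{J|\xi-\xi'|}\le\frac1{2N^2}.
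\]
Averaging $w_j\bar\xi^j$ over $0\le j<J$ therefore gives $\max|\alpha_\xi|\le8T+\frac12\max|\alpha_\xi|$.
Hence $w_j\le16TN^2=1280N^{12}$ for every $j\in\mathbb Z$.
Given $n$, choose $0\le a<q$ with $n+a\equiv n_0\pmod q$. By \eqref{eq:pseudo},
\[
\inf u_n\le P^au_n(y)\le u_{n+a}(y)+a\le1300N^{12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replacement}]
Let $N=\lfloor2M\rfloor+1$, $\gamma=1/64$ and $\nu_j=h_j\dd\lambda$.
For every bounded real $g$, Proposition~\ref{prop:sources} gives
\[
\sup P^sg\le\gamma\max_j\nu_j(g)+(1-\gamma)\sup g .
\]
Put $\Lambda=(s+1300N^{12})/\gamma$. By Lemma~\ref{lem:sup}, every $g\in\mathcal G$ satisfies
\[
\sigma(g)\le\sup g\le\max_j\nu_j(g)+\Lambda .
\]
So the convex set $\{(\sigma(g)-\nu_j(g))_{j\in[k]}:g\in\mathcal G\}\subset\mathbb R^k$ is disjoint from the open orthant $(\Lambda,\infty)^k$.
A separating linear form is bounded below on the orthant, so its coefficients can be taken to be a vector $(c_j)\in\Delta(k)$.
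With $\tilde\sigma=\sum_jc_j\nu_j$, we obtain $(\sigma-\tilde\sigma)(g)\le\Lambda$ for all $g\in\mathcal G$.

Applying this to the real parts of complex multiples of a bounded function $\varphi$ gives
\[
|(\sigma-\tilde\sigma)(\varphi)|\le\Lambda\,\|P\varphi-\zeta\varphi\|\qquad\text{for every }\zeta\in\Omega_N .
\]
Let $|z|>1$, $\|f\|\le1$ and $\varphi=(z-P)^{-1}f$, and let $\zeta$ be a point of $\Omega_N$ nearest to $z$.
Then $P\varphi-\zeta\varphi=(z-\zeta)\varphi-f$, which has norm at most $103N^2$ by Lemma~\ref{lem:resolvent}. Therefore
\begin{equation}\label{eq:replacement}
\|(\sigma-\tilde\sigma)(z-P)^{-1}\|\le103N^2\Lambda\le CM^{14}\qquad(|z|>1).
\end{equation}
Since $(z-P)^{-1}=\sum_{t\ge0}z^{-t-1}P^t$, this is the assertion for $\delta=1/z$. The case $\delta=0$ is trivial.
\end{proof}

\subsection{The reduction of nearly linear size}

We first convert bounds on discounted sums into bounds at each date.

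\begin{lemma}\label{lem:convolution}
Let $Q$ be a $K\times K$ row-stochastic matrix, and let $E$ be a bounded operator from bounded functions to $(\mathbb C^K,\|\cdot\|)$.
Suppose that $\|E(z-P)^{-1}\|\le\eta$ whenever $|z|>1$.
Then $D_t=\sum_{a+b=t}Q^aEP^b$ satisfies $\|D_t\|\le C(K+M)^6\eta$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $N=2\lceil K+M\rceil$.
On the uniform partition of $[0,1]$ into $K$ intervals, $Q$ defines a DiKernel bounded by $K$.
So Lemma~\ref{lem:resolvent} applies, with this $N$, to both $P$ and $Q$. For $|z|>1$, let
\[
U(z)=(z-Q)^{-1}E(z-P)^{-1}=\sum_{t\ge0}D_tz^{-t-2}.
\]
Then $U'(z)=-(z-Q)^{-2}E(z-P)^{-1}-(z-Q)^{-1}E(z-P)^{-2}$, and so
\[
\|U'(z)\|\le2\eta\,(102N^2)^2\sum_{\zeta\in\Omega_N}|z-\zeta|^{-2}.
\]
Let $\rho=1+1/(t+3)$. The average of $|z-\zeta|^{-2}$ over the circle $|z|=\rho$ is $1/(\rho^2-1)\le(t+3)/2$.
The coefficient of $z^{-t-3}$ in $U'$ is $-(t+2)D_t$. Cauchy's formula gives
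\[
(t+2)\|D_t\|\le\rho^{t+3}\,102^2N^6(t+3)\,\eta ,
\]
and $\rho^{t+3}\le e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s,k,p_j,h_j$ from Proposition~\ref{prop:sources}, and let $\gamma=1/64$.
Put $\nu_j=h_j\dd\lambda$ for $j\le k$, and $\nu_{k+i}=\psi_i\dd\lambda$ for $i=1,2$ (with $\psi_i=1$ if no densities are given).
By that proposition, the identity
\begin{equation}\label{eq:split}
P^s(x,\cdot)=\gamma\sum_{j\le k}p_j(x)\nu_j+(1-\gamma)R(x,\cdot)
\end{equation}
defines a Markov kernel $R$.
Let $L\ge1$ be an integer, to be chosen below, and let $\tau=sL$.
For $j\in[k+2]$, let $\sigma_j=\nu_jR^L$, and let $\tilde\sigma_j=\sum_{j'\le k}c_{jj'}\nu_{j'}$ be its replacement, which satisfies \eqref{eq:replacement}.

\emph{Step 1: the representatives.}
They are the pairs $(j,n)$ with $j\in[k+2]$ and $0\le n<\tau$, so that $K=(k+2)sL$.
Write $n=\ell s+i$ with $0\le i<s$, and set $\beta_{(j,n)}=\nu_jR^\ell P^i$. Row $(j,n)$ of $Q$ is defined as follows.
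\begin{itemize}
\item If $i<s-1$, it puts weight $1$ on $(j,n+1)$.
\item If $i=s-1$, it puts weight $\gamma\,(\nu_jR^\ell)(p_{j'})$ on $(j',0)$ for each $j'\le k$.
The remaining weight $1-\gamma$ goes to $(j,n+1)$ if $\ell<L-1$.
If $\ell=L-1$, it is divided among the $(j',0)$ in the proportions $c_{jj'}$.
\end{itemize}
The matrix $Q$ is row-stochastic. Let $Bf=(\beta_v(f))_v$, so that $g_t=Q^tBf_0$.
By \eqref{eq:split}, the rows of $QB-BP$ vanish, except that row $(j,\tau-1)$ equals $(1-\gamma)(\tilde\sigma_j-\sigma_j)$.

\emph{Step 2: accuracy at the sources.}
Fix a representative of the form $o=(j,0)$.
A representative $(j',n)$ with $n\ge1$ receives weight only from $(j',n-1)$. Hence
\[
Q^a\bigl(o,(j',\tau-1)\bigr)=(1-\gamma)^{L-1}\,Q^{a-\tau+1}\bigl(o,(j',0)\bigr)\qquad\text{for }a\ge\tau-1,
\]
and the left-hand side is zero for $a<\tau-1$.
Let $E$ be the operator whose row $(j',0)$ is $\tilde\sigma_{j'}-\sigma_{j'}$ for each $j'$, and whose other rows vanish.
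Substitute these facts into the identity
\[
Q^tB-BP^t=\sum_{a+b=t-1}Q^a(QB-BP)P^b .
\]
Row $o$ of this operator vanishes for $t<\tau$. For $t\ge\tau$, it equals row $o$ of
\[
(1-\gamma)^L\sum_{a+b=t-\tau}Q^aEP^b .
\]
By \eqref{eq:replacement} and Lemma~\ref{lem:convolution}, its norm is at most $C(1-\gamma)^L(K+M)^6M^{14}$.
Since $K\le CLM(\log M)^2$, we can choose $L\le C\log(M/\varepsilon)$ so that this bound and $2(1-\gamma)^L$ are both at most $\varepsilon/2$.
Then $K$ and $\tau$ have the required sizes, and
\begin{equation}\label{eq:sources}
|g_t(j,0)-\nu_j(f_t)|\le\varepsilon/2\qquad\text{for all }f_0,\ j\in[k+2],\ t\ge0 .
\end{equation}
Taking $v_i=(k+i,0)$ proves the last assertion of the theorem.

\emph{Step 3: accuracy for every agent.}
Let $r_{j\ell}(x)=\gamma(1-\gamma)^\ell(R^\ell p_j)(x)$ for $j\le k$ and $0\le\ell<L$. These numbers add up to $1-(1-\gamma)^L$.
Iterating \eqref{eq:split} gives
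\[
P^\tau(x,\cdot)=\sum_{j,\ell}r_{j\ell}(x)\,\nu_jP^{s(L-1-\ell)}+(1-\gamma)^LR^L(x,\cdot).
\]
Fix any $e\in\Delta(K)$, and define
\[
a(x)=\sum_{j,\ell}r_{j\ell}(x)\,Q^{s(L-1-\ell)}\bigl((j,0),\cdot\bigr)+(1-\gamma)^Le\ \in\Delta(K).
\]
Let $t\ge\tau$. Apply the first display to $f_{t-\tau}$ and the second to $g_{t-\tau}$, and compare the terms using \eqref{eq:sources}. This gives
\[
|f_t(x)-a(x)\cdot g_{t-\tau}|\le\varepsilon/2+2(1-\gamma)^L\le\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Note that $M\ge2$. Partition $[0,1]$ into intervals $V^j$ of lengths $(\max_iw_{ij}+1/n)/M$, and let $W=w_{ij}/\lambda(V^j)$ on $V^i\times V^j$.
This DiKernel satisfies Assumption~\ref{ass:bounded}, and it acts as $\widehat W$ on functions that are constant on the intervals.
Apply Theorem~\ref{thm:main} to such functions. Let row $i$ of $\widehat A$ be $a(x_i)$ for any $x_i\in V^i$, and let $\widehat B_{vj}=\beta_v(V^j)$.
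\end{proof}

\subsection{Reductions with lag two}

\begin{lemma}\label{lem:panel}
For every $m\ge1$, there are agents $z_1,\dots,z_m$ such that every row $W^2(x,\cdot)$ is within $L^1$ distance $CM\sqrt{\log(16m)/m}$ of the convex hull of the rows $W(z_i,\cdot)$.
\end{lemma}
\begin{proof}
For $j\ge0$, let $n_j=\lceil12M4^j\log(16m)\rceil$.
For $y\in[0,1]^{n_j}$ and $\xi\in\{\pm1\}^{n_j}$, define $h_{y,\xi}(z)=n_j^{-1}\sum_l\xi_lW(z,y_l)$.
Say that $Z=(z_1,\dots,z_m)$ \emph{misses} such a function $h$ if
\[
\lambda\{h>\max\nolimits_ih(z_i)\}>2n_j/m .
\]
Draw the $z_i$ independently and uniformly.
To miss a fixed $h$, they must all avoid the set $\{z:\lambda\{h>h(z)\}\le2n_j/m\}$, whose measure is at least $\min(1,2n_j/m)$.
This has probability at most $e^{-2n_j}$.
For fixed $y$, the probability of missing $h_{y,\xi}$ for some $\xi$ is therefore at most $e^{-n_j}$.
Since $\sum_j4e^{-n_j}<1$, Fubini's theorem and Markov's inequality yield a $Z$ with the following property.
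For every $j$, the set of $y$ such that $Z$ misses some $h_{y,\xi}$ has measure at most $1/4$. Fix this $Z$.

Let $f:[0,1]\to[-1,1]$, $b=\max_iPf(z_i)$ and $S=\{Pf>b+2^{-j}\}$.
Draw $y$ uniformly, then independent signs $\xi_l$ with means $f(y_l)$, and let $h=h_{y,\xi}$.
For fixed $z$, the variables $\xi_lW(z,y_l)$ are independent and bounded by $M$, with mean $Pf(z)$ and variance at most $M$.
Call $z$ \emph{accurate} if $|h(z)-Pf(z)|<2^{-j-1}$.
By Bernstein's inequality, $z$ fails to be accurate with probability at most $2\exp(-n_j4^{-j}/(12M))\le1/(8m)$.

Consider three events: all the $z_i$ are accurate; at least half of $S$, in measure, is accurate; and $Z$ does not miss $h$.
They fail with probabilities at most $1/8$, $1/4$ and $1/4$, so they can occur together.
In that case $h>\max_ih(z_i)$ at the accurate points of $S$, and hence $\lambda(S)\le4n_j/m$.

It follows that $\lambda\{Pf>b+r\}\le CM\log(16m)/(mr^2)$ for all $0<r\le2$. Since $W\le M$, every $x$ satisfies
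\[
P^2f(x)-b\le\int_0^2\min\Bigl\{1,\frac{CM^2\log(16m)}{mr^2}\Bigr\}\dd r\le CM\sqrt{\frac{\log(16m)}m}.
\]
By the Hahn--Banach theorem, the supremum over $f$ of the left-hand side is the distance in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(i)]
Choose $m\le C(M/\varepsilon)^2\log(M/\varepsilon)$ so that the distance in Lemma~\ref{lem:panel} is less than $\varepsilon/2$.
For each $x$, let $w(x)$ be the first vector, in a fixed enumeration of the rational points of $\Delta(m)$, such that $\|W^2(x,\cdot)-\sum_iw_i(x)W(z_i,\cdot)\|_1<\varepsilon/2$. Then $w$ is Borel, and
\begin{equation}\label{eq:panel}
\Bigl|f_t(x)-\sum_iw_i(x)f_{t-1}(z_i)\Bigr|\le\varepsilon/2\qquad(t\ge2).
\end{equation}
Take the $(\varepsilon/2)$-accurate reduction $(Q,\beta,a)$ constructed for Theorem~\ref{thm:main}, whose lag satisfies $\tau\ge2$.
Add representatives $[i,n]$ for $i\in[m]$ and $1\le n<\tau$, with constituencies $P^n(z_i,\cdot)$.
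Let $[i,n]$ listen only to $[i,n+1]$ when $n<\tau-1$, and let $[i,\tau-1]$ listen to the old representatives with weights $a(z_i)$.

At date $t$, the opinion of $[i,1]$ is $f_{t+1}(z_i)$ if $t<\tau-1$, and $a(z_i)\cdot g_{t+1-\tau}$ otherwise.
In both cases it is within $\varepsilon/2$ of $f_{t+1}(z_i)$.
Let agent $x$ put weight $w_i(x)$ on $[i,1]$. By \eqref{eq:panel}, the new reduction is $\varepsilon$-accurate with lag $2$.
Its size is at most $K+m\tau\le C(M/\varepsilon)^2\log^3(M/\varepsilon)$.
\end{proof}

For the lower bound we need the following known fact, whose short proof we include.

\begin{lemma}\label{lem:signs}
Let $V\subset\mathbb R^D$ be a linear subspace of dimension at most $D/50$, and let $\theta$ be uniform on $\{\pm1\}^D$.
Then $\E\min_{v\in V}\|\theta-v\|_1\ge D/4$.
\end{lemma}
\begin{proof}
For $v\in V$, let $\xi(v)_j=1$ if $v_j>0$, and $\xi(v)_j=-1$ otherwise.
Then $\|\theta-v\|_1\ge(D-\theta\cdot\xi(v))/2$.
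The family of patterns $\xi(v)$ has VC dimension at most $\dim V$.
By the Sauer--Shelah lemma, it has at most $\sum_{i\le D/50}\binom Di\le e^{D/10}$ elements.
The maximal inequality for sub-Gaussian variables gives $\E\max_v\theta\cdot\xi(v)\le\sqrt{2D\cdot D/10}\le D/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(ii)]
By Bertrand's postulate, there is an odd prime $p$ with $M/8\le p\le M/4$. Put $n=p^2$.
Let $D$ be the largest odd integer with $108\sqrt{3D}<1/\varepsilon$. Since $\varepsilon\le1/200$, it exists and satisfies $D\ge c/\varepsilon^2$.

\emph{Step 1: the network.}
It is the product of two independent finite chains.

The first chain lives on $\mathbb Z_p^2$ and adds $(r,r^2)$ to its state, with $r$ uniform.
Its density with respect to the uniform measure is at most $p$.
Counting the solutions of a quadratic equation shows that its two-step transition probability is $(1+H(x,y))/n$.
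Here $H(x,y)$ is the Legendre symbol of $2w_2-w_1^2$, where $(w_1,w_2)=y-x$.
In particular, $H=1$ on $n^2(1-1/p)/2\ge n^2/3$ pairs.

The second chain has states $(\theta,\theta',j,\iota)\in\{\pm1\}^D\times\{\pm1\}^D\times[D]\times\{\pm1\}$.
Its next state $(\bar\theta,\bar\theta',\bar\jmath,\bar\iota)$ is drawn as follows.
Independently, $\bar\theta$ and $\bar\jmath$ are uniform, and $\bar\theta'$ is uniform subject to $\bar\theta'\cdot\theta>0$. Then $\bar\iota=\theta'_{\bar\jmath}$.
The density of this chain is at most $4$.
Two steps after a state with first coordinate $\theta$, the last two coordinates have law $(1+\kappa\theta_j\iota)/(2D)$.
Here $\kappa=\E|S_D|/D$, where $S_D$ is a sum of $D$ independent uniform signs.
H\"older's inequality and $\E S_D^4\le3D^2$ give $\kappa\ge1/\sqrt{3D}>108\varepsilon$.

Embedding the product chain in $[0,1]$ with equal intervals gives a DiKernel $W\le4p\le M$.
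Consider an $\varepsilon$-accurate reduction of $W$ with lag $2$ and size $K$.
For each pair $(x,\theta)$, fix an agent with these coordinates, and write $a_v(x,\theta)$ for her weights.
Write $\beta_v(y,j,\iota)$ for the marginal of $\beta_v$. Accuracy at date $2$ implies that, for all $(x,\theta)$,
\begin{equation}\label{eq:datetwo}
\sum_{y,j,\iota}\left|\frac{1+H(x,y)}n\cdot\frac{1+\kappa\theta_j\iota}{2D}-\sum_{v=1}^Ka_v(x,\theta)\beta_v(y,j,\iota)\right|\le\varepsilon .
\end{equation}

\emph{Step 2: large rectangles contain many impossible transitions.}
By the evaluation of quadratic Gauss sums, the eigenvalues of the first chain at non-trivial characters have modulus at most $p^{-1/2}$.
Hence $H$ has spectral norm at most $p$.
Likewise, the matrix $\mathbf 1\{H=0\}-1/p$ has spectral norm at most $\sqrt p$.
If a rectangle $I\times J\subset\mathbb Z_p^2\times\mathbb Z_p^2$ has $\mathcal A>16n$ elements, then
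\[
\sum_{I\times J}H\le p\sqrt{\mathcal A}\le\frac{\mathcal A}4,\qquad\sum_{I\times J}\mathbf 1\{H=0\}\le\frac{\mathcal A}p+\sqrt{p\mathcal A}\le\frac{\mathcal A}2 .
\]
So $H=-1$ on at least $\mathcal A/8$ of its elements.

\emph{Step 3: each representative serves few pairs.}
Let $\bar a_v(x)$ be the average of $a_v(x,\theta)$ over $\theta$, and let $\bar\beta_v(y)=\sum_{j,\iota}\beta_v(y,j,\iota)$. By \eqref{eq:datetwo},
\[
\sum_v\ \sum_{(x,y):\,H(x,y)=-1}\bar a_v(x)\bar\beta_v(y)\le\varepsilon n .
\]
For each $v$, rank the points $x$ by decreasing $\bar a_v(x)$ and the points $y$ by decreasing $\bar\beta_v(y)$.
Say that $v$ \emph{serves} $(x,y)$ if the product of the two ranks is at most $16n$.
Each $v$ serves at most $16n(1+\log n)$ pairs.

The function $\bar a_v(x)\bar\beta_v(y)$ is a non-negative combination of indicators of rectangles $I\times J$, where $I$ and $J$ are initial segments of the rankings.
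Such a rectangle with at most $16n$ elements consists of served pairs, and Step~2 applies to the others. Therefore
\[
\sum_v\ \sum_{(x,y)\text{ not served by }v}\bar a_v(x)\bar\beta_v(y)\le8\varepsilon n .
\]
In \eqref{eq:datetwo}, keep for each $(x,y)$ only the terms $v$ that serve it.
After averaging over $\theta$ and summing over $x$, the total error is then at most $9\varepsilon n$.

\emph{Step 4: many pairs need many representatives.}
Suppose that $K\le nD/(4800(1+\log n))$.
Then at most $n^2/6$ pairs are served by more than $D/50$ representatives.
So at least $n^2/6$ pairs have $H=1$ and are served by at most $D/50$ representatives.

Fix such a pair $(x,y)$, and subtract the entries with $\iota=-1$ from those with $\iota=1$. This does not increase the $\ell^1$ error.
The true vector becomes $2\kappa\theta/(nD)$.
The predicted vector lies in a subspace of $\mathbb R^D$ of dimension at most $D/50$ that does not depend on $\theta$.
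By Lemma~\ref{lem:signs}, the pair contributes an average error of at least $\kappa/(2n)$.
The total error is thus at least $\kappa n/12>9\varepsilon n$, a contradiction.
Hence
\[
K>\frac{nD}{4800(1+\log n)}\ge\frac{c\,M^2}{\varepsilon^2\log M}.\qedhere
\]
\end{proof}

\section{Supplementary Material for Section~\ref{sec:lobby}}

\begin{proof}[Proof of Theorem~\ref{thm:lobby}]
Let $\tilde U_i$ be the payoff in the reduced game.
The accuracy of a reduction holds for all $f_0$, and in particular for $f_0=\Gamma(s_1,s_2)$ at every strategy profile.

In case (i), Theorem~\ref{thm:main} shows that the stage utilities of the two games differ by at most $\varepsilon$ at every date. Hence $|U_i-\tilde U_i|\le\varepsilon$ for every $\delta$.
In case (ii), they differ by at most $\alpha\varepsilon$ when $t\ge\tau$, and by at most $\alpha$ when $t<\tau$. Hence $|U_i-\tilde U_i|\le\alpha(\varepsilon+(1-\delta)\tau)$.

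In both cases, the gain from any unilateral deviation differs between the two games by at most twice the bound.
\end{proof}

\end{document}
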